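\documentclass[11pt,letterpaper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\pt}[1]{\langle #1\rangle}

\begin{document}

\title{Envy, Multi Envy, and the Optimal Exponent\\ of Highway Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study a seller who prices intervals of a highway for $m$ single minded agents,
with integer valuations at most $B$ and at most $C$ copies of each item. An
allocation/pricing is \textit{multi envy free} if no agent prefers the union of some
winners' bundles at the sum of their prices. Fiat and Wingarten maximize revenue under
this condition in time $m^{O(C)}B^{2C^2}$ and derive an FPTAS for constant $C$.

Assuming the Strong Exponential Time Hypothesis (SETH), we determine how far this
exponent can be lowered: the best exponent of $B$ is $C^2/4\pm O(C)$. For every fixed
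$C\ge17$ and $\delta>0$, SETH rules out time
$B^{\lfloor (C-15)^2/4\rfloor-\delta}\,\mathrm{poly}(m)$, even if no item is requested
by more than $C$ agents. We also give an algorithm with exponent
$\lfloor C^2/4\rfloor+2C+1$, where the constant $1/4$ comes from Mantel's theorem on
triangle free graphs. Both bounds hold for the exponent of $1/\epsilon$ in an FPTAS as
well.

For ordinary \textit{envy free} subset pricing, which is polynomial for constant $C$, we
show that the highway problem is W[1]-hard with parameter $C$. Under the Exponential Time
Hypothesis (ETH), its running time $m^{O(C)}$ cannot be improved to $f(C)\,m^{o(C)}$.
\end{abstract}

\section{Introduction}

In the highway problem the items for sale lie along a line, and every agent wants one
interval of items and has a known valuation for it. The seller has at most $C$ copies of
each item. She chooses the winners and a price for each of them, and her aim is to
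maximize revenue. The price of an interval need not be a sum of item prices.

Fiat and Wingarten~\cite{FW09} studied two fairness conditions for such subset prices.
Under \emph{envy freeness} no agent would rather have the bundle and price of some
winner. Under \emph{multi envy freeness} no agent would rather have the bundles of
several winners for the sum of their prices. For constant $C$ they gave a polynomial time
algorithm for the first problem, and a pseudo-polynomial algorithm and an FPTAS for the
second.

Their multi envy free algorithm sweeps the highway and stores one number for every
\emph{pair} of winners that use the current item, so its exponent is quadratic in $C$. For
item pricing a linear exponent suffices~\cite{Gri06}. Since only $C$ prices cross any
point of the highway, one might expect a linear exponent here too.

We show that, under standard hypotheses, the quadratic exponent is inherent. The reason
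is that $k$ long bundles and $k$ chains of short bundles can serve as a memory of $k^2$
numbers. Each chain gives a different way of covering each long bundle, and so each of the
$k^2$ pairs imposes its own inequality.

We also show that this bipartite arrangement is essentially the worst case. Take three
winners $i,j,k$ of one item, in order of their left ends. If the inequalities for the
pairs $ij$ and $jk$ are nearly tight, then the numbers stored for these pairs nearly
determine the number for $ik$. At every level of precision, the pairs that carry new
information therefore form a triangle free graph, which has at most $C^2/4$ edges.

\section{Our Results}

Let $m$ be the number of agents and $B$ the largest valuation.
Table~\ref{tab} compares our bounds with those of~\cite{FW09}.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Problem & Exponent of & \cite{FW09} & New upper bound & New lower bound\\
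\hline
Multi envy free, exact & $B$ & $2C^2$ & $\lfloor C^2/4\rfloor+2C+1$
  & $\lfloor (C-15)^2/4\rfloor$\\
Multi envy free, FPTAS & $1/\epsilon$ & $2C^2$ & $\lfloor C^2/4\rfloor+2C+1$
  & $\lfloor (C-15)^2/4\rfloor$\\
Envy free, exact & $m$ & $O(C)$ & & not $o(C)$\\
\hline
\end{tabular}
\smallskip
\caption{Exponents for the highway problem. The first two rows allow any polynomial
factor in the input length for fixed $C$, and their lower bounds assume SETH and
$C\ge17$. The last lower bound assumes ETH.}
\label{tab}
\end{table}

\begin{enumerate}
\item Under SETH, exact algorithms and approximation schemes for multi envy free pricing
need exponent at least $\lfloor (C-15)^2/4\rfloor$ for every fixed $C\ge17$
(Theorem~\ref{thm:lower}). In the hard instances every item is requested by at most $C$
agents, so the supply never runs out.
\item Unconditionally, exponent $\lfloor C^2/4\rfloor+2C+1$ can be achieved
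(Theorem~\ref{thm:upper}). The two bounds agree in the leading term. We do not determine
the term of order $C$.
\item Under the weaker ETH, multi envy free pricing has no $f(C)(mB)^{o(C^2)}$ time
algorithm. With unlimited supply it is strongly NP-hard (Corollary~\ref{cor:eth}).
\item Envy free subset pricing is W[1]-hard with parameter $C$, and under ETH it has no
$f(C)m^{o(C)}$ time algorithm (Theorem~\ref{thm:ef}). This problem is called fixed
parameter tractable in~\cite{FW09}, on the basis of an $m^{O(C)}$ time algorithm. Unless
$\mathrm{FPT}=\mathrm{W[1]}$, it is not so in the usual sense of time $f(C)m^{O(1)}$.
\end{enumerate}

\section{Related Work}

Multi envy free prices are monotone and subadditive. In data markets such prices are
called arbitrage free, and revenue maximization for them is studied by Chawla et
al.~\cite{CDKT19} and Wu et al.~\cite{Wu26}.

Dynamic programs that store the distances between all pairs of boundary points are known
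for other problems. Dvo\v{r}\'ak and Knop~\cite{DK18} give one for length bounded cuts,
and Etgar et al.~\cite{EGT26} give one for metric repair. Both have exponents quadratic
in the treewidth. Tight conditional lower bounds for pseudo-polynomial algorithms are
known for subset sum~\cite{ABHS19} and for bin packing and scheduling~\cite{BDW26},
where the exponent is at most linear in the number of bins or machines.

We use three ideas from this literature. Carrying a truth assignment along a narrow
instance and checking one clause at a time is the method of Lokshtanov et
al.~\cite{LMS18}. A removable short route beside a permanent longer one appears in the
hardness proof of~\cite{DK18}. Keeping only a representative family of partial solutions
is a standard way to speed up a dynamic program, see Fomin et al.~\cite{FLPS16}.

\medskip
\noindent{\bf The Highway Problem}

Item pricing on the highway was introduced by Guruswami et al.~\cite{Gur05}. With
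unlimited supply it is strongly NP-hard~\cite{ERRS09} and has a PTAS~\cite{GR11}. For
capacity $C$, Grigoriev et al.~\cite{Gri06} give a dynamic program whose dependence on
the valuations is $B^{2C}$; it does not prevent losers from envying. For multi envy free
subset pricing, \cite{FW09} gives an $O(m^{2C}B^{2C^2}n)$ time algorithm for $n$ items,
and proves weak NP-hardness by a reduction from \textit{PARTITION}. We know of no earlier
improvement of this exponent, and of no lower bound on it that grows with $C$.

\section{Notation and Definitions}

The items are $1,\dots,n$, and each has a capacity between $1$ and $C$. Agent $i$
requests a nonempty interval $S_i=[l_i,r_i]$ and has an integer valuation $v_i\ge0$. We
write $B=\max_i v_i$ and assume $B\ge1$. In running times we assume $n\le2m$. This can be
arranged by dropping unrequested items and merging consecutive items requested by the
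same agents, keeping the smallest capacity.

An \emph{allocation/pricing} $(W,p)$ is a set $W$ of winners that respects the
capacities, together with prices $0\le p_i\le v_i$ for $i\in W$. For a set $D$ of agents
we write $p(D)$ and $v(D)$ for the sums of prices and valuations. The revenue is $p(W)$.
We say that $D$ \emph{covers} $S$ if $S\subseteq\bigcup_{j\in D}S_j$. A cheapest cover of
an interval can be found by a shortest path computation.

\subsection{Envy and Multi Envy}

We use the single minded form of the definitions in~\cite{FW09}.

\begin{definition}
Put $\bar p_i=p_i$ if $i$ wins and $\bar p_i=v_i$ if $i$ loses. Then $(W,p)$ is
\begin{itemize}
\item \emph{envy free} if $\bar p_i\le p_j$ for every agent $i$ and winner $j$ with
$S_i\subseteq S_j$;
\item \emph{multi envy free} if $\bar p_i\le p(D)$ for every agent $i$ and cover
$D\subseteq W$ of $S_i$;
\item \emph{winner multi envy free} if the last condition holds for every $i\in W$.
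\end{itemize}
\end{definition}

Let $\OPT$ be the largest multi envy free revenue. Let $d_W(S)$ be the minimum of $v(D)$
over covers $D\subseteq W$ of $S$, or $\infty$ if there is none, and put
$R(W)=\sum_{i\in W}d_W(S_i)$. It is shown in~\cite{FW09} that the envy of losers can be
removed at no cost. We include a proof of the version that we need.

\begin{lemma}\label{lem:losers}
Let $W$ respect the capacities. Every winner multi envy free $(W,p)$ has revenue at most
$R(W)$. Given $W$, one can compute in polynomial time a multi envy free
allocation/pricing with integer prices and revenue at least $R(W)$. In particular
$\OPT=\max_W R(W)$ is an integer.
\end{lemma}

\begin{proof}
The first claim holds because $p_i\le p(D)\le v(D)$ for every cover $D\subseteq W$ of
$S_i$.

Taking unions of covers shows that, whenever a set $D$ of agents covers $S$,
\begin{equation}\label{eq:sub}
d_W(S)\le\sum_{j\in D}d_W(S_j).
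\end{equation}
Hence the prices $p_i=d_W(S_i)\le v_i$ are multi envy free unless some loser $i$ has
$v_i>d_W(S_i)$. Call such a loser unhappy, and let $D\subseteq W$ attain $d_W(S_i)$.
By~(\ref{eq:sub}), every $j\in D$ has $v_j=d_W(S_j)$.

The set $W'=(W\setminus D)\cup\{i\}$ respects the capacities, as $D$ covers $S_i$. Every
$j\in W'$ has $v_j\ge d_W(S_j)$, so~(\ref{eq:sub}) gives $d_{W'}\ge d_W$. Thus
$R(W')\ge R(W)-v(D)+d_W(S_i)=R(W)$. No agent of $D$ is unhappy under $W'$, and no other
loser becomes unhappy. After at most $m$ such exchanges no unhappy loser remains. \qed
\end{proof}

\subsection{Complexity Assumptions}

ETH states that for some $\gamma>0$, 3SAT with $N$ variables cannot be solved in time
$2^{\gamma N}N^{O(1)}$. SETH implies that for no $\delta>0$ can CNF-SAT with $N$
variables and $T$ clauses be solved in time $2^{(1-\delta)N}(NT)^{O(1)}$~\cite{IP01}.
Deciding whether a graph $(V,E)$ has a $k$-clique is W[1]-hard with parameter
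$k$~\cite{DF95}, and under ETH it cannot be done in time $f(k)|V|^{o(k)}$~\cite{CHKX06}.
Throughout, $f$ stands for a computable function.

\section{Hardness of Multi Envy Free Highway Pricing}

The following theorem gives the first two lower bounds in Table~\ref{tab}.

\begin{theorem}\label{thm:lower}
Assume SETH. Fix $C\ge17$ and $0<\delta<1$, and let $g=\lfloor(C-15)^2/4\rfloor$.
Consider highway instances in which every item has capacity $C$ and is requested by at
most $C$ agents. No algorithm computes $\OPT$ on these instances in time $B^{g-\delta}$
times a polynomial in the input length. No algorithm, given $\epsilon$, finds a multi
envy free allocation/pricing of revenue at least $(1-\epsilon)\OPT$ in time
$(1/\epsilon)^{g-\delta}$ times a polynomial in the input length. The polynomials may
depend on $C$ and $\delta$.
\end{theorem}

The reduction has three steps. We first encode a formula by path lengths in a narrow
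network whose arc lengths depend on Boolean variables. We then replace the variables by
nodes that can be deleted. Finally we turn arcs and deletable nodes into agents.

\subsection{Construction of the Network}

\begin{definition}
A \emph{network} has nodes ordered from left to right, and two kinds of \emph{links},
called \emph{arcs} and \emph{tests}, all directed from left to right. A \emph{gap} is the
space between two consecutive nodes. The length of an arc is either a fixed integer
$\gamma$ or is \emph{variable}, of the form $\alpha\lambda+\gamma$, where $\alpha>0$ and
$\gamma$ are integers and $\lambda$ is a Boolean literal with value $0$ or $1$. We require
the following.
\begin{itemize}
\item If $(s,t)$ is a test, then no link enters $s$ and no link leaves $t$.
\item Every literal appears on at most two arcs.
\item All arcs on which a given variable or its negation appears cross a common gap.
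\end{itemize}
The \emph{width} is the largest number of links crossing a gap, with variable arcs counted
twice. A \emph{tested path} is a path of arcs from $s$ to $t$ for some test $(s,t)$. The
network is \emph{satisfiable} if some assignment gives every tested path nonnegative
length.
\end{definition}

\begin{lemma}\label{lem:network}
Given a CNF formula with $N$ variables and $T$ clauses and integers $k,k'\ge1$, put
$b=\lceil N/(kk')\rceil$. In time polynomial in $N,T,k,k'$ one can construct a network
that is satisfiable if and only if the formula is. It has width at most $k+k'+12$ and
$O(Tkk'b)$ nodes and links, and all its coefficients are at most $2^b$ in absolute value.
\end{lemma}

\begin{proof}
We may assume that $T\ge2$ and that no clause mentions a variable twice. After adding
dummy variables, name the variables $x_{ij\beta}$, for $1\le i\le k$, $1\le j\le k'$ and
$0\le\beta<b$. The network uses a separate copy $x^r_{ij\beta}$ of the variables for each
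clause $r=1,\dots,T$. Put
\[
X^r_{ij}=\sum_{\beta}2^\beta x^r_{ij\beta}.
\]

The nodes are grouped into \emph{stages} $(r,i,j)$, placed in lexicographic order. A stage
consists of consecutive levels $0,\dots,b$ of three nodes each. They form three disjoint
paths, called \emph{lanes}, each with one node in every level. With $y=x^r_{ij\beta}$, the
arc from level $\beta$ to level $\beta+1$ has length
\begin{itemize}
\item $2^\beta y$ in the \emph{plus lane};
\item $2^\beta\bar y-2^\beta$ in the \emph{minus lane};
\item $y$, $\bar y$ or $0$ in the \emph{clause lane}, according as $x_{ij\beta}$ occurs in
clause $r$ positively, negatively or not at all.
\end{itemize}
The plus lane has total length $X^r_{ij}$ and the minus lane has total length $-X^r_{ij}$.

All remaining arcs have length $0$. A \emph{chain} on a set of nodes joins each of them to
the next one on its right. We add the following.
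\begin{enumerate}
\item For each $j$, \emph{column} $j$ is a single chain on the last nodes of the plus lanes
of all stages $(r,i,j)$ with $r<T$, together with the first nodes of the minus lanes of
all stages $(r,i,j)$ with $r>1$.
\item For $r<T$ and each $i$, the \emph{write chain} $(r,i)$ joins the first nodes of the
plus lanes of the stages $(r,i,1),\dots,(r,i,k')$. Its first node is $s_{r,i}$.
\item For $r>1$ and each $i$, the \emph{read chain} $(r,i)$ joins the last nodes of the
minus lanes of the stages $(r,i,1),\dots,(r,i,k')$. Its last node is $t_{r,i}$.
\item For $r<T$ and each $i$ there is a \emph{row test} $(s_{r,i},t_{r+1,i})$.
\item The minus lanes with $r=1$ and the plus lanes with $r=T$ are joined end to start, in
order, into one \emph{sum path}. A test joins its two ends.
\item For each $r$, the clause lanes of all stages $(r,i,j)$ are joined end to start into a
\emph{clause path}. We subtract $1$ from the length of its first arc. A test joins its two
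ends.
\end{enumerate}
The three requirements on a network hold by construction.

Consider a path from $s_{r,i}$ to $t_{r+1,i}$. It follows the write chain and takes the
plus lane of some stage $(r,i,j)$ into column $j$. It can leave the column only by the
minus lane of a stage $(r',i',j)$. This lane leads to the read chain $(r',i')$, which has
no exit, so $(r',i')=(r+1,i)$. There is exactly one such path for each $j$. The row tests
therefore say that
\begin{equation}\label{eq:rows}
X^r_{ij}-X^{r+1}_{ij}\ge0\qquad\text{for all $i,j$ and all $r<T$.}
\end{equation}
The sum path and the clause paths are separate components. The sum test says that
$\sum_{ij}X^T_{ij}\ge\sum_{ij}X^1_{ij}$. This and~(\ref{eq:rows}) hold together exactly
when all copies $x^r$ are equal. The test of clause path $r$ says that $x^r$ satisfies
clause $r$. Hence the network is satisfiable if and only if the formula is.

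It remains to bound the width. Call the stages with a common pair $(r,i)$ a stretch. At
most one row test starts in each stretch, and it ends $k$ stretches later. So at most
$k+1$ row tests cross any gap. The gap is also crossed by at most $k'$ column arcs, one
write arc, one read arc, one joining arc of the sum path, the sum test and one clause
test. Finally, a gap inside a stage is crossed by three lane arcs, which count at most
$6$, while a gap between stages is crossed by at most one joining arc of a clause path.
The total is at most $(k+1)+k'+5+6$. \qed
\end{proof}

\subsection{Replacing Variables by Switches}

A \emph{switch network} is a network with fixed lengths and a set $Z$ of nodes, called
\emph{switches}, each of which has an entering arc and a leaving arc. We require that
every arc is the only path of links between its two ends. A set $F\subseteq Z$
\emph{repairs} the network if it meets every tested path of negative length.

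\begin{lemma}\label{lem:switch}
From a network of width $\omega$ with $N'$ variables one can construct in polynomial time
a switch network of width at most $\omega+3$ with $4N'$ switches, which can be repaired by
at most $2N'$ switches if and only if the original network is satisfiable. The size grows
by a constant factor, and the largest coefficient by a factor linear in the size.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the sum of $|\gamma|$ over all arcs. For each variable $y$, insert seven
consecutive nodes
\[
s_y,\ z_1,\ z_2,\ h_y,\ \bar z_1,\ \bar z_2,\ t_y
\]
into a gap crossed by all arcs that mention $y$. The nodes $z_1,z_2$ are the switches of
the literal $y$, the nodes $\bar z_1,\bar z_2$ are the switches of $\bar y$, and $h_y$ is
a \emph{hub}. For $a=1,2$ add arcs $(s_y,z_a)$, $(z_a,h_y)$, $(h_y,\bar z_a)$,
$(\bar z_a,t_y)$ of lengths $-\Lambda-1$, $\Lambda$, $0$, $0$. Add the test $(s_y,t_y)$.

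Assign to each variable arc $e=(u,w)$, of length $\alpha\lambda+\gamma$, its own switch
$z$ of $\lambda$. Give $e$ the fixed length $\alpha+\gamma$, and add a \emph{shortcut}
consisting of an arc $(u,z)$ of length $\gamma$ and an arc $(z,w)$ of length $0$. The
shortcut is accounted for in the width, since $e$ was counted twice. The links among the
seven nodes of a variable add $3$ to each gap between these nodes.

A path from $s_y$ to $t_y$ stays among the seven nodes. There are four such paths, each
of length $-1$, one for each choice of a switch of $y$ and a switch of $\bar y$. A set
meets all four exactly when it contains both switches of $y$ or both switches of $\bar y$.

Suppose that $F$ repairs the new network and $|F|\le2N'$. Then $F$ consists of the
switches of exactly one literal of each variable. Make these literals true. Every tested
path of the original network has a copy of the same length that avoids $F$: use the arc if
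its literal is true and the shortcut if it is false. So its length is nonnegative.

Conversely, take a satisfying assignment, and let $F$ be the set of switches of true
literals. It meets all paths of the new tests. Consider a path of an old test that avoids
$F$. It contains no node $s_y$ or $t_y$. If it visits a hub, then it uses an arc of length
$\Lambda$, and its negative arcs have total length at least $-\Lambda$. Otherwise it is a
copy of a tested path of the original network that takes shortcuts only at false literals,
and it is at least as long as that path. In both cases its length is nonnegative.

Finally, subdivide every arc by a new node placed between its ends, giving the first half
the old length and the second half length $0$. This changes neither the width nor the
repairing sets. Each new node has one entering and one leaving link, so every arc is now
the only path of links between its ends. \qed
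\end{proof}

\subsection{Construction of the Highway}

Take a switch network with nodes $1,\dots,\nu$ and an integer $q\le|Z|$. Let $\ell_e$ be
the length of link $e$, where tests have length $0$. Put
\[
\Lambda'=\sum_e|\ell_e|,\qquad K=2|Z|+1,\qquad M=K(2\Lambda'+1).
\]
The items are the gaps and the switches, in their order from left to right. The agents are
as follows.
\begin{itemize}
\item Each link $e=(u,w)$ is an agent. It requests the items strictly between $u$ and $w$
and has valuation $v_e=M(w-u)+K\ell_e$. Note that $v_e\ge K$.
\item Each switch $z$ has an agent that requests only the item $z$, with valuation $1$.
\end{itemize}
The number of requests for any item is at most the width. For a gap this is immediate. For
a switch $z$, every link that requests $z$ crosses the gap just before $z$. So does an arc
entering $z$, which does not request $z$, and this leaves room for the agent of $z$. We
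give all items a capacity that is at least the width.

\begin{lemma}\label{lem:highway}
Let $\Theta=\sum_i v_i-q$, the sum being over all agents. Then $\OPT\ge\Theta$ if and only
if the switch network can be repaired by at most $q$ switches.
\end{lemma}

\begin{proof}
Suppose that $F$ repairs the network and $|F|\le q$. Let the agents of $F$ lose, and let
all others win and pay their valuations. The revenue is at least $\Theta$. All prices are
at least $1$, so no switch agent envies, whether she wins or loses.

Let $D$ be a set of winners that covers the bundle of a link $e=(u,w)$. Gaps are requested
only by links, so the links of $D$ request at least $w-u$ gaps, counted with multiplicity.
If they request more, then
\[
p(D)\ge M(w-u+1)-K\Lambda'>M(w-u)+K\Lambda'\ge v_e .
\]
Otherwise they partition the gaps between $u$ and $w$, and so form a path of links from $u$
to $w$. If this path is $e$ itself, then $p(D)\ge v_e$. If not, then $e$ is a test, by the
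definition of a switch network. The path then consists of arcs, as a test cannot be part
of a longer path. A switch on the path belongs to the bundle of $e$ and to no bundle of a
link in $D$. Its agent is therefore in $D$, and the switch is not in $F$. Hence the path
has nonnegative length, and $p(D)\ge M(w-u)=v_e$. The allocation/pricing is multi envy
free.

Conversely, take a multi envy free allocation/pricing with revenue at least $\Theta$. The
payments fall short of the valuations by at most $q$ in total. Since $K>q$, all links win.
The set $F$ of switches whose agents lose has size at most $q$. Suppose that a test
$e=(s,t)$ has a negative tested path avoiding $F$. The arcs of this path and the agents of
its switches are winners that cover the bundle of $e$. Thus
\[
p_e\le M(t-s)-K+|Z|=v_e-|Z|-1<v_e-q,
\]
a contradiction. So $F$ repairs the network. \qed
\end{proof}

We now prove Theorem~\ref{thm:lower}. Let $k=\lfloor(C-15)/2\rfloor$ and
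$k'=\lceil(C-15)/2\rceil$, so that $kk'=g$ and $k+k'+15=C$.
Lemmas~\ref{lem:network}--\ref{lem:highway} turn a CNF formula into a highway instance
with at most $C$ requests per item, such that the formula is satisfiable if and only if
$\OPT\ge\Theta$. The construction takes time $(NTC)^{O(1)}$. Since
$B\le M\nu+K\Lambda'$ and $\Lambda'\le2^b(NTC)^{O(1)}$, we have
\begin{equation}\label{eq:size}
m\le(NTC)^{O(1)},\qquad B\le2^{N/g}(NTC)^{O(1)},
\end{equation}
with absolute constants in the exponents. An exact algorithm as in the theorem would solve
CNF-SAT in time $2^{(1-\delta/g)N}(NT)^{O(1)}$, contradicting SETH.

For an approximation algorithm take $\epsilon=1/(2mB)$. As $\OPT$ is an integer not
exceeding $mB$, rounding up the revenue found gives $\OPT$, and we reach the same
contradiction. This completes the proof of Theorem~\ref{thm:lower}.

\begin{corollary}\label{cor:eth}
Under ETH, multi envy free revenue maximization on the highway has no
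$f(C)(mB)^{o(C^2)}$ time algorithm. With unlimited supply the problem is strongly NP-hard.
\end{corollary}

\begin{proof}
Given such an algorithm and any $\gamma>0$, fix $C$ so large that its exponent is at most
$\gamma g$. By~(\ref{eq:size}), 3SAT is solved in time $2^{\gamma N}N^{O(1)}$. For the
second claim take $C=2\lceil\sqrt N\rceil+15$. Then $g\ge N$, so $B$ is polynomial. The
capacities can be dropped, because no item has more requests than copies. \qed
\end{proof}

\section{A Matching Algorithm for Multi Envy Free Highway Pricing}

\begin{theorem}\label{thm:upper}
On a highway with capacities at most $C$, a revenue maximizing multi envy free
allocation/pricing can be computed in time
\[
f(C)\,m^{2C+O(1)}\,B^{\lfloor C^2/4\rfloor+2C+1}.
\]
For $0<\epsilon<1$, one with revenue at least $(1-\epsilon)\OPT$ can be computed in time
$f(C)\,m^{O(C^2)}(1/\epsilon)^{\lfloor C^2/4\rfloor+2C+1}$ plus a polynomial in the input
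length.
\end{theorem}

Like~\cite{FW09}, we sweep the highway and describe a partial solution by the prices of
cheapest covers between pairs of current winners. The saving comes from recording each of
these prices only as precisely as its envy constraint requires.

\subsection{Exchanging Partial Solutions}

In this section a \emph{solution} is a winner multi envy free allocation/pricing with
integer prices, viewed as a set of priced agents. Every subset of a solution is a
solution. By Lemma~\ref{lem:losers} it suffices to find a solution of maximum revenue.

Fix an item $x$. An \emph{$x$-prefix} is a solution $P$ all of whose agents have
$l_i\le x$. Its \emph{boundary} $X$ is the set of its priced agents that request $x$.
Number them $1,\dots,c$, where $c\le C$, in nondecreasing order of $l_i$, breaking ties in
a fixed way. A set $Q$ of priced agents with $l_i>x$ \emph{completes} $P$ if $P\cup Q$ is a
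solution. For $i,j\in X$ define
\begin{align*}
A_{ij}&=\text{the least price of a cover of $[l_i,l_j-1]$ by agents of $P$},\\
E_{ij}&=\text{the least price of a cover of $[r_j+1,r_i]$ by agents of $X\cup Q$},\\
s_{ij}&=A_{ij}+p_j+E_{ij}-p_i.
\end{align*}
Empty intervals cost $0$, so $A_{ij}=0$ for $j\le i$. Both intervals lie in $S_i$, so
$A_{ij},E_{ij}\le p_i\le B$, and the \emph{slack} $s_{ij}$ is at most $2B$. Note that $A$
depends only on $P$, and $E$ only on $X$ and $Q$.

\begin{lemma}\label{lem:exchange}
Let $Q$ complete the $x$-prefix $P$.
\begin{enumerate}
\item All slacks are nonnegative, and for $i<j<k$,
\[
0\le A_{ij}+A_{jk}-A_{ik}\le s_{ij}+s_{jk}.
\]
\item Let $P'$ be an $x$-prefix with the same boundary and with matrix $A'$. If
$A'_{ij}\ge A_{ij}-s_{ij}$ for all $i<j$, then $Q$ completes $P'$.
\end{enumerate}
\end{lemma}

\begin{proof}
The covers defining $A_{ij}$ and $E_{ij}$, together with $j$, cover $S_i$. Hence
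$s_{ij}\ge0$. Taking unions of covers gives $A_{ik}\le A_{ij}+A_{jk}$. It also gives
$E_{ik}\le E_{ij}+E_{jk}$, because
$[r_k+1,r_i]\subseteq[r_j+1,r_i]\cup[r_k+1,r_j]$ for any order of the right ends. The
first part now follows from the identity
\[
s_{ij}+s_{jk}=s_{ik}+(A_{ij}+A_{jk}-A_{ik})+(E_{ij}+E_{jk}-E_{ik}).
\]

For the second part, both $P'$ and $X\cup Q$ are solutions. In $P'\cup Q$, items up to $x$
are requested only by agents of $P'$, and items from $x$ on only by agents of $X\cup Q$.
So the capacities are respected, and no winner outside $X$ envies.

Let $i\in X$ and let $D\subseteq P'\cup Q$ cover $S_i$. Since $D$ covers $x$, it meets
$X$. Choose $j\in D\cap X$ with the largest $r_j$. Then $(D\cap P')\setminus\{j\}$ covers
$[l_i,l_j-1]$, and $D\cap Q$ covers $[r_j+1,r_i]$. The inequality
$A'_{ij}\ge A_{ij}-s_{ij}$ also holds for $j\le i$, where both entries are $0$. Therefore
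$p(D)\ge A'_{ij}+p_j+E_{ij}\ge p_i$. \qed
\end{proof}

\subsection{Counting Signatures}

Let $\Delta\le2B$ be the least power of two larger than $B$. A \emph{pattern} $\rho$
assigns a number $\rho_{ij}\in\{1,2,4,\dots,\Delta\}$ to each pair $i<j$. It \emph{fits}
$A$ if
\begin{equation}\label{eq:fit}
0\le A_{ij}+A_{jk}-A_{ik}\le2(\rho_{ij}+\rho_{jk})\qquad\text{for all }i<j<k.
\end{equation}
A \emph{signature} of an $x$-prefix is a triple
$\bigl(X,\rho,(\lfloor A_{ij}/\rho_{ij}\rfloor)_{i<j}\bigr)$ in which $\rho$ fits $A$. A
prefix may have several signatures.

\begin{lemma}\label{lem:signature}
If $Q$ completes the $x$-prefix $P$, then $P$ has a signature such that $Q$ completes
every $x$-prefix with that signature.
\end{lemma}

\begin{proof}
Let $\rho_{ij}$ be the largest power of two not exceeding $s_{ij}+1$. Since
$s_{ij}+1\le2B+1<2\Delta$, this is a pattern. Since $s_{ij}<2\rho_{ij}$, it fits $A$ by
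the first part of Lemma~\ref{lem:exchange}. A prefix with the same signature has
$A'_{ij}\ge A_{ij}-(\rho_{ij}-1)\ge A_{ij}-s_{ij}$, so the second part applies. \qed
\end{proof}

We use Mantel's theorem~\cite{Man07}: a triangle free graph on $c$ vertices has at most
$\lfloor c^2/4\rfloor$ edges.

\begin{lemma}\label{lem:count}
Fix $c\le C$ and a pattern $\rho$. As $A$ ranges over the arrays with entries in
$\{0,\dots,B\}$ that $\rho$ fits, the vector $(\lfloor A_{ij}/\rho_{ij}\rfloor)_{i<j}$
takes at most $6^{C^4}\Delta^{\lfloor C^2/4\rfloor}$ values.
\end{lemma}

\begin{proof}
Let $\Delta=\sigma_0>\sigma_1>\dots>\sigma_q$ be the distinct numbers among $\Delta$ and
the $\rho_{ij}$, so that $q\le C^2$. We reveal the vector from coarse to fine. Put
\[
\kappa^t_{ij}=\bigl\lfloor A_{ij}/\max(\rho_{ij},\sigma_t)\bigr\rfloor .
\]
Then $\kappa^0$ is zero and $\kappa^q$ is the vector to be counted. Fix $t\ge1$ and
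$\kappa^{t-1}$. We count the possibilities for $\kappa^t$.

Let $G_t$ be the graph of pairs with $\rho_{ij}\le\sigma_t$. A pair outside $G_t$ has
$\rho_{ij}\ge\sigma_{t-1}$, so its entry does not change. Call an edge $ik$ of $G_t$
\emph{composite} if $ij$ and $jk$ are edges of $G_t$ for some $j$ with $i<j<k$, and
\emph{prime} otherwise. In a triangle $i<j<k$ the edge $ik$ is composite. So the prime
edges form a triangle free graph, and there are at most $\lfloor C^2/4\rfloor$ of them.
Given $\kappa^{t-1}$, the entry of each prime edge has at most $\sigma_{t-1}/\sigma_t$
possible values.

Now take the composite edges $ik$ in increasing order of $k-i$. When $ik$ is reached, the
entries of its two edges $ij$ and $jk$ are known. With $a=\kappa^t_{ij}+\kappa^t_{jk}$,
inequality~(\ref{eq:fit}) gives
\[
(a-4)\sigma_t\le A_{ik}<(a+2)\sigma_t ,
\]
which leaves six values for $\kappa^t_{ik}$. Hence $\kappa^t$ has at most
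$6^{C^2}(\sigma_{t-1}/\sigma_t)^{\lfloor C^2/4\rfloor}$ possibilities. Multiplying over
$t=1,\dots,q$ proves the lemma. \qed
\end{proof}

\subsection{The Dynamic Program and the FPTAS}

Start with $\mathcal F_0=\{\emptyset\}$. For $x=1,\dots,n$ do the following.
\begin{enumerate}
\item Extend every $P\in\mathcal F_{x-1}$ in all possible ways by at most $C$ agents with
$l_i=x$, at integer prices $0\le p_i\le v_i$. Keep the extensions that are solutions.
\item List all signatures of these $x$-prefixes. For each signature that occurs, put into
$\mathcal F_x$ one prefix of largest revenue among those that have it.
\end{enumerate}
Return a member of $\mathcal F_n$ of largest revenue.

We claim that for every $x$, some member of $\mathcal F_x$ can be completed to an optimal
solution. This is clear for $x=0$. Suppose that $P_0\in\mathcal F_{x-1}$ is completed to
an optimal solution by $Q_0$. Move the agents with $l_i=x$ from $Q_0$ to $P_0$. This gives
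a prefix $P$ that is kept in the first step, and a set $Q$ that completes it. Take the
signature of $P$ from Lemma~\ref{lem:signature}. The prefix stored for this signature is
completed by $Q$ and has at least the revenue of $P$, which proves the claim. For $x=n$
the completion is empty, so the solution returned is optimal.

There are at most $(1+m(B+1))^C\le(3mB)^C$ sets of at most $C$ priced agents. This bounds
both the number of boundaries and the number of extensions of a prefix. There are at most
$(\log_2 4B)^{C^2}$ patterns for each boundary. By Lemma~\ref{lem:count},
\[
|\mathcal F_x|\le(3mB)^C\,(\log_2 4B)^{C^2}\,6^{C^4}(2B)^{\lfloor C^2/4\rfloor}.
\]
Testing one extension, and computing and storing its signatures, takes time
$f(C)m^{O(1)}(\log_2 4B)^{O(C^2)}$. All the logarithmic factors together are at most
$f(C)B$ for a suitable $f$. This gives the first running time in Theorem~\ref{thm:upper}.

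For the FPTAS we round the valuations, as in~\cite{FW09}. Put $\eta=\epsilon B/m^2$ and
$v'_i=\lfloor v_i/\eta\rfloor\le m^2/\epsilon$, and let $R'$ be the function $R$ of the
rounded instance. There are at most $m$ winners and each cover has at most $m$ agents, so
for every $W$
\[
\eta R'(W)\le R(W)\le\eta R'(W)+\epsilon B .
\]
By Lemma~\ref{lem:losers}, the winner set $W$ of an optimal solution of the rounded
instance maximizes $R'$. Hence $R(W)\ge\OPT-\epsilon B$. Also $\OPT\ge B$, since a single
agent of valuation $B$ respects the capacities. Applying Lemma~\ref{lem:losers} to $W$
with the original valuations gives a multi envy free allocation/pricing of revenue at
least $(1-\epsilon)\OPT$. This completes the proof of Theorem~\ref{thm:upper}.

\section{Hardness of Envy Free Highway Pricing}

The following theorem gives the last row of Table~\ref{tab}. Here limited supply is
essential, since with unlimited supply the problem is polynomial~\cite{FW09}.

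\begin{theorem}\label{thm:ef}
Envy free revenue maximization on the highway is W[1]-hard with parameter $C$, even with
polynomially bounded valuations. Under ETH it has no $f(C)(mB)^{o(C)}$ time algorithm.
\end{theorem}

We reduce from $k$-clique. The capacities force the winners to form $k$ chains, each of
which selects a vertex. To compare two chains we add an agent who wants a single item.
Envy limits her payment to the smaller of the two chains' prices at that item.

\subsection{Construction of the Instance}

Let $(V,E)$ be a simple graph with at least one edge, and let $2\le k\le|V|$. Number the
ordered pairs of adjacent vertices $1,\dots,H$, where $H=2|E|$. Let $\Sigma$ be the
disjoint union of $V$ and $\{1,\dots,H\}$. Put
\[
L=k|\Sigma|+2,\qquad T=\binom k2,\qquad n=(3T+2)L,\qquad M=5TH^2 .
\]
The items are the unit segments between the points $0,1,\dots,n$. Fix a bijection
$\pi:\{1,\dots,k\}\times\Sigma\to\{1,\dots,L-2\}$. For $0\le\tau\le3T+1$, write
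$\pt{\tau,i,s}$ for the point $\tau L+\pi(i,s)$, and say that it belongs to \emph{track}
$i$. These points are all distinct.

A \emph{track agent} $u\to w$ with \emph{bonus} $\gamma$ requests the items between the
points $u$ and $w$ and has valuation $M(w-u)+\gamma$. Bonuses are $0$ unless stated. Fix
$x_0\in V$. For each track $i$ there is one agent $0\to\pt{0,i,x_0}$, and for each
$x\in V$ there are agents $\pt{0,i,x_0}\to\pt{1,i,x}$ and $\pt{3T+1,i,x}\to n$.

Each pair of tracks $i<j$ has its own \emph{round} $t\in\{1,\dots,T\}$, with the following
agents.
\begin{itemize}
\item For each track $h\notin\{i,j\}$ and each $x\in V$, an agent
$\pt{3t-2,h,x}\to\pt{3t+1,h,x}$.
\item For each ordered adjacent pair $(x,y)$, with number $a$, and for
$(h,z)\in\{(i,x),(j,y)\}$, three agents
\[
\pt{3t-2,h,z}\to\pt{3t-1,h,a}\to\pt{3t,h,a}\to\pt{3t+1,h,z}
\]
with bonuses $0$, $2a$ and $-3a$. The \emph{middle} one has valuation $ML+2a$.
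\item One \emph{probe}, who is not a track agent. She requests the single item between
$3tL-1$ and $3tL$ and has valuation $ML+2H$.
\end{itemize}
The items of the probes have capacity $C=k+1$, and all other items have capacity $k$. All
valuations are positive, and no two agents request the same bundle. Every middle agent of
a round requests the item of the probe of that round.

\begin{lemma}\label{lem:clique}
There is an envy free allocation/pricing with revenue at least $\Theta=M(kn+TL)$ if and
only if the graph has a $k$-clique.
\end{lemma}

\begin{proof}
Let $x_1,\dots,x_k$ be a clique. On track $i$ choose the chain of agents from $0$ to $n$
through $\pt{1,i,x_i}$, where in the round of $i<j$ both tracks use the number $a$ of
$(x_i,x_j)$. These agents win and pay their valuations. The probe of that round wins and
pays $ML+2a$. The capacities are respected. The bonuses of the round sum to $-2a$, so the
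revenue is $\Theta$.

If the bundle of a track agent, winning or losing, lies in the bundle of another winner,
then that winner is a strictly longer track agent. Its price exceeds her valuation by at
least $M-5H>0$. The other winners that request the item of a probe pay $ML+2a$ or $3ML$,
which is at least what the probe pays. So nobody envies.

Conversely, take an envy free allocation/pricing with revenue at least $\Theta$. No track
agent starts or ends at a point $3tL$ with $1\le t\le T$. The item of a probe is thus
requested by the same track agents as the next item, and every item has at most $k$
winning track agents. The positive bonuses, together with the terms $2H$ of the probes,
sum to $T(2H(H+1)+2H)\le4TH^2<M$. If some item had fewer than $k$ winning track agents,
the revenue would be less than $M(kn-1)+TML+M=\Theta$. So every item has exactly $k$.

It follows that at each point other than $0$ and $n$, as many winning track agents start
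as end. They therefore split into $k$ chains from $0$ to $n$. Only one agent of each track
starts at $0$, and no agent changes track, so there is one chain on each track. Let chain
$i$ pass through $\pt{1,i,x_i}$. By construction it then passes through $\pt{3t+1,i,x_i}$
for every $t$.

In round $t$, of the pair $i<j$, chain $i$ uses a pair number $a_t$ whose first vertex is
$x_i$, and chain $j$ uses a pair number $a'_t$ whose second vertex is $x_j$. Their bonuses
sum to $-a_t-a'_t$. The probe either loses or pays no more than either of the two middle
agents, so she pays at most $ML+2\min(a_t,a'_t)$. The revenue is therefore at most
\[
\Theta-\sum_{t=1}^T|a_t-a'_t| .
\]
Hence $a_t=a'_t$ in every round, and $x_1,\dots,x_k$ are pairwise adjacent. \qed
\end{proof}

The numbers $m$, $n$ and $B$ are bounded by a fixed polynomial in $|V|$, and $C=k+1$. Both
claims of Theorem~\ref{thm:ef} now follow from Lemma~\ref{lem:clique} and the corresponding
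lower bounds for $k$-clique.

\end{document}
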